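\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ia}{{\mathsf a}}
\newcommand{\ib}{{\mathsf b}}
\newcommand{\sD}{\mathsf D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
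\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Exact First-Order Cost of Discrete Rebalancing\\ in Quadratic Benchmark Tracking with Leverage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a manager who receives cash injections and minimizes the cumulative quadratic tracking difference (CD) to a fixed-mix benchmark. The portfolio weights must lie in a polytope, such as the bounded leverage set with one shortable asset. Prices follow a jump-diffusion with nonsingular covariance. The jumps are bounded, have finite intensity and satisfy a mild non-atomicity condition, and no two of them can ruin a feasible portfolio. Let $V$ be the optimal cost under continuous rebalancing, and $V_h$ the optimal cost when assets are bought and held over periods of length $h$. We prove that $V_h-V=O(h)$ at every positive initial state. We then prove that $V_h=V+\kappa h+o(h)$, and express $\kappa$ in terms of the continuous-time solution. This expansion holds at almost every initial state, and at every state from which the optimal manager does not begin by copying the benchmark. It justifies Richardson extrapolation in $h$ for this class of problems. The Bellman equation may be degenerate, and no smoothness of the value function or of the optimal control is assumed.
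\end{abstract}

\section{Introduction}
Funds trade on a calendar and face leverage limits. Closed-form allocation rules usually require continuous trading and unlimited leverage. When a realistic strategy falls short of the closed form, one would like to know how much of the loss comes from the calendar and how much from the limit.

\citet{NLF} meet this question when they validate their leverage-feasible neural network (LFNN). For the CD objective in a jump-diffusion market, they report costs of 537, 498, 476 and 464 for annual, semi-annual, quarterly and monthly rebalancing. They take first-order convergence as a hypothesis and extrapolate to 458, which they compare with the unconstrained value 418. This step needs more than an error bound: the ratio $(V_h-V)/h$ must have a limit. In this article we ask whether the limit exists, and what it is.

General error bounds are far from an answer. For possibly degenerate controlled diffusions with Lipschitz data, \citet{K99} proves order $1/6$ for piecewise constant controls. \citet{JPR} improve this to $1/4$, which is also the order obtained by \citet{BJKL} and used by \citet{BCSW}. \citet{JPR} obtain order one only under a bound on fourth-order derivatives of the discrete value function, and they point out that this function is typically not smooth. Moreover, buying and holding is not a piecewise constant control. The weights drift between dates and can leave the feasible set.

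Sharp asymptotics are known in other settings. \citet{Rog} treats the Merton problem, where the optimal weights are constant. \citet{BKL}, \citet{BT} and \citet{ELM} discretize a given strategy whose regularity is known or assumed. Under a leverage constraint, the optimal strategy solves a degenerate free boundary problem, and its regularity is the main difficulty. \citet{MB} establish such regularity for a scalar diffusion with an interval constraint and a terminal cost. Here we have two state variables, jumps, and any number of assets.

In Section \ref{sec:model}, we obtain the regularity that we need without analyzing the Bellman equation. The optimal wealth process is a Lipschitz function of the initial state, so it is differentiable at almost every state. We show that differentiability at this one point propagates along the whole optimal path. The Hessian of $V$ exists there and is an It\^o process, and the optimal allocation has a well-defined volatility. We borrow two ideas. Representing a Hessian as a backward flow times the inverse of a forward flow follows \citet{Tang}; see also \citet{MZ}. The approximation of critical directions by feasible ones follows \citet{Mig} and \citet{Har}.

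In Section \ref{sec:main}, we use this structure to expand $V_h$. A discrete manager can react to past rebalancing errors, so it is not enough to evaluate a sampled version of the continuous strategy. We prove a lower bound over all discrete strategies and construct strategies that attain it.

Under Assumptions \ref{as:market} and \ref{as:set} below, our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item At every positive initial state, $V_h-V=O(h)$, and nearly optimal discrete holdings converge to the continuous optimal holdings (Theorem \ref{th:rate}).
\item At every \emph{regular} initial state, $V_h=V+\kappa h+o(h)$, with a formula for $\kappa$ (Theorem \ref{th:main}). To our knowledge, this is the first such expansion for a problem with bounded constraints and degenerate controlled volatility that assumes neither a closed form nor smoothness of the solution.
\item Almost every state is regular. So is every state from which the optimal manager does not begin by copying the benchmark (Proposition \ref{pr:regular}).
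\item From a regular state, the constrained optimal allocation is continuous between market jumps and has a Brownian derivative (Theorem \ref{th:structure}).
\end{enumerate}
The assumptions exclude unbounded jumps. They therefore cover the double exponential model of \citet{NLF} only after its jump sizes are truncated. We do not treat their shortfall objective, or the nonconvex constraint that arises with several shortable assets.

\section{Tracking a benchmark under bounded leverage}\label{sec:model}
\subsection{Mathematical formulation}
There are $d$ assets, with prices $dS=S_-\circ dR$, where $\circ$ is the componentwise product and
\[
R_t=\mu t+\sigma B_t+\int_0^t\!\!\int\xi\,\mathcal N(ds,d\xi).
\]
Here $B$ is a $d$-dimensional Brownian motion and $\mathcal N$ is an independent Poisson random measure with intensity $ds\,\nu(d\xi)$. We write $\tilde{\mathcal N}$ for the compensated measure and $(\mathcal F_t)$ for the augmented filtration of $(B,\mathcal N)$.

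\begin{assumption}\label{as:market} (Jump-diffusion market)
The matrix $\Sigma=\sigma\sigma^\top$ is positive definite. The measure $\nu$ is finite, possibly zero, and has compact support in $(-1,\infty)^d$. For every $q\in\R^d$, $\nu\{\xi:q\cdot\xi=-1\}=0$.
\end{assumption}

\begin{assumption}\label{as:set} (Feasible weights and solvency)
The feasible set $\cZ$ is a nonempty polytope in the hyperplane $\{\one\cdot p=1\}$. The benchmark weights $\hat p$ are constant and lie in the same hyperplane. For all $u\in\cZ\cup\{\hat p\}$ and $\xi,\xi'\in\operatorname{supp}\nu\cup\{0\}$,
\[
u\cdot\big((\one+\xi)\circ(\one+\xi')\big)>0 .
\]
\end{assumption}

\begin{remark} (Remark on the assumptions)
The last condition of Assumption \ref{as:market} holds if the assets jump independently with atomless jump sizes. The experiments of \citet{NLF} have one shortable asset, so their leverage set is a polytope. With two assets, a leverage cap of $1.3$ and downward bond jumps, Assumption \ref{as:set} allows the stock to lose half its value in one jump.
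\end{remark}

We index the active and benchmark portfolios by $i\in\{\ia,\ib\}$. The state is $X=(X^\ia,X^\ib)=(W,\hat W)\in\cO:=(0,\infty)^2$. The weights are $u^\ia=p$ and $u^\ib=\hat p$, where $p$ is predictable with values in $\cZ$. Both portfolios receive cash at rate $c\ge0$. Under continuous rebalancing, the dollar holdings are $\pi^i=X^i_-u^i$, and
\begin{equation}\label{eq:wealth}
dX^i=\pi^i\cdot dR+c\,dt .
\end{equation}
For a target outperformance rate $\beta$, the CD problem is
\[
V(t,x)=\inf_p\ \E\int_t^Tf(s,X_s)\,ds,\qquad X_t=x,\qquad f(s,x)=(x^\ia-e^{\beta s}x^\ib)^2 .
\]

For discrete rebalancing, let $T/h$ be an integer and $t_k=kh$. For $t\in(t_k,t_{k+1}]$, put $[t]=t_k$ and $\varrho_t=S_t/S_{[t]}-\one$. At $t_k$ the manager chooses $\mathcal F_{t_k}$-measurable weights $u^{h,\ia}=p^h\in\cZ$, and the benchmark is reset to $u^{h,\ib}=\hat p$. Both then hold their assets. Cash is invested at the next date, so
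\[
X^{h,i}_t=X^{h,i}_{[t]}\,u^{h,i}\cdot(\one+\varrho_t)+c\,(t-[t]).
\]
This is \eqref{eq:wealth} with holdings $\pi^{h,i}_t=X^{h,i}_{[t]}u^{h,i}\circ(\one+\varrho_{t-})$. We write $J_h(p^h)=\E\int_{t_k}^Tf(s,X^h_s)\,ds$ for the cost from $(t_k,x)$, and $V_h(t_k,x)$ for its infimum. Corollary \ref{co:rich} covers costs summed over the dates, and liquidation in insolvency.

\subsection{Regular initial states}
\begin{lemma}\label{le:basic} (Basic properties)
Let Assumptions \ref{as:market} and \ref{as:set} hold. For each $(t,x)\in[0,T)\times\cO$ there is an optimal strategy, unique up to null sets. The function $V(t,\cdot)$ is convex and has a Lipschitz gradient $DV(t,\cdot)$. The map from $x$ to the optimal wealth process is Lipschitz from $\cO$ to $L^2([t,T]\times\Omega)$.
\end{lemma}
\begin{proof} See Appendix \ref{ap:basic}. \end{proof}

From now on $p$, $u$, $\pi$ and $X$ refer to the optimal continuous strategy.

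\begin{definition} (Regular state)
A state $x\in\cO$ is regular at time $t$ if the map in Lemma \ref{le:basic} is Fr\'echet differentiable at $x$. If no time is mentioned, then $t=0$.
\end{definition}

\begin{proposition}\label{pr:regular} (Which states are regular)
Let Assumptions \ref{as:market} and \ref{as:set} hold.
\begin{enumerate}[label=(\roman*)]
\item At each time, almost every $x\in\cO$ is regular.
\item A state $x$ is regular if the optimal strategy from $(0,x)$ does not begin by copying the benchmark, in the sense that
\begin{equation}\label{eq:nocopy}
\limsup_{s\downarrow0}\frac1s\int_0^s\PP(p_t\ne\hat p)\,dt=1 .
\end{equation}
In particular, every state is regular if $\hat p\notin\cZ$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{ap:regular}. \end{proof}

Part (ii) matters because the two portfolios usually start with equal wealth, and these states form a null set. Condition \eqref{eq:nocopy} concerns only the first instant. The state may later reach points where $p=\hat p$ and its diffusion degenerates.

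\subsection{Structure of the optimal allocation}
The symbols $o_P$ and $O_P$ refer to the finite measure $dt\otimes\PP$, as $h\to0$.

\begin{definition} (Brownian derivative)
An adapted c\`adl\`ag process $\chi$ on $[0,T)$ has Brownian derivative $\sD\chi$, a progressively measurable process, if
\[
\chi_t-\chi_{[t]}=\sD\chi_t\,(B_t-B_{[t]})+o_P(\sqrt h).
\]
\end{definition}

A superscript $\xi$ denotes the value that a process takes if a jump of size $\xi$ occurs at the current time. For holdings $\varpi\in\R^{2d}$, we write $\varpi\xi=(\varpi^\ia\cdot\xi,\varpi^\ib\cdot\xi)$.

\begin{theorem}\label{th:structure} (Hessian and allocation along the optimal path)
Let Assumptions \ref{as:market} and \ref{as:set} hold, and let $x$ be regular.
\begin{enumerate}[label=(\roman*)]
\item There is a symmetric $2\times2$ matrix process on $[0,T)$ of the form
\[
dP=\Theta\,dt+\Lambda\,dB+\int(P^\xi-P_-)\,\tilde{\mathcal N}(dt,d\xi),\qquad 0\preceq P_t\preceq C(T-t)I,
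\]
which is the Hessian of $V$ in the following sense. At every stopping time $\vartheta<T$, as $r\downarrow0$,
\begin{equation}\label{eq:hess}
r^{-1}\sup_{|z|\le r}\big|DV(\vartheta,X_\vartheta+z)-DV(\vartheta,X_\vartheta)-P_\vartheta z\big|\to0\quad\text{in probability.}
\end{equation}
\item Define the Hamiltonian
\begin{equation}\label{eq:L}
\cL_t(\varpi)=\sum_i\partial_iV(t,X_t)\,\varpi^i\cdot\mu+\frac12\sum_{i,j}P^{ij}_t\,\varpi^i\cdot\Sigma\varpi^j+\int\big[V(t,X_t+\varpi\xi)-V(t,X_t)\big]\nu(d\xi).
\end{equation}
Up to $dt\otimes\PP$-null sets, $p_t$ and $H_t=\nabla\cL_t(\pi_t)$ are c\`adl\`ag on $[0,T)$ and continuous between market jumps. Both have Brownian derivatives.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices \ref{ap:hess} and \ref{ap:alloc}. \end{proof}

We use the c\`adl\`ag versions of $p$, $\pi$ and $H$ below. The curvature of the Hamiltonian is the $2d\times2d$ matrix $\Gamma_t$ with blocks
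\begin{equation}\label{eq:Gamma}
\Gamma^{ij}_t=P^{ij}_t\,\Sigma+\int P^{\xi,ij}_t\,\xi\xi^\top\nu(d\xi).
\end{equation}

\section{The cost of discrete rebalancing}\label{sec:main}
\subsection{First-order convergence}
\begin{theorem}\label{th:rate} (Error bound at every state)
Let Assumptions \ref{as:market} and \ref{as:set} hold. There are constants $C$ and $m_0$ such that, with $\omega(x)=(1+|x|+1/x^\ia)^{m_0}$,
\[
|V_h(t_k,x)-V(t_k,x)|\le C\,\omega(x)\,(T-t_k)\,h\qquad\text{for all $h$, $t_k$ and $x\in\cO$.}
\]
If a discrete strategy from $(0,x)$ has cost at most $V_h(0,x)+\varepsilon$, then
\begin{equation}\label{eq:strong}
\E\int_0^T\Big(|X^h_t-X_t|^2+(T-t)|\pi^h_t-\pi_t|^2\Big)dt\le C\big(\omega(x)h+\varepsilon\big).
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{ap:rate}. \end{proof}

Estimate \eqref{eq:strong} applies however the strategy was computed. For a trained LFNN, $\varepsilon$ is its excess expected cost.

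\subsection{The exact constant}
Put $A(u)=\diag(u)-uu^\top$. The weights of a portfolio that is left alone move by approximately $A(u)\,dR$. Hence
\[
\Upsilon^i_t=X^i_t\big(A(u^i_t)\sigma-\sD u^i_t\big)
\]
is the volatility of the gap between passive and optimal holdings. Note that $\sD u^\ib=0$.

\begin{theorem}\label{th:main} (First-order expansion)
Let Assumptions \ref{as:market} and \ref{as:set} hold, and let $x$ be regular. Then
\[
V_h(0,x)=V(0,x)+\kappa h+o(h),
\]
where
\begin{align}
\kappa={}&\frac14\,\E\int_0^T\sum_{i,j}\tr\big(\Upsilon^{i\top}\Gamma^{ij}\Upsilon^j\big)\,dt\notag\\
&+\frac12\,\E\int_0^T\sum_i\Big[X^iH^i\cdot A(u^i)\mu+X^i\tr\big((\sD H^i)^\top A(u^i)\sigma\big)-c\,H^i\cdot u^i\Big]dt\label{eq:kappa}\\
&+\frac12\,\E\sum_{\vartheta<T}\Big[\cL_\vartheta\big(\pi_{\vartheta-}\circ(\one+\xi_\vartheta)\big)-\cL_\vartheta(\pi_\vartheta)\Big].\notag
\end{align}
The sum is over the jump times $\vartheta$, with jump sizes $\xi_\vartheta$. All three expectations converge absolutely.
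\end{theorem}
\begin{proof} See Appendix \ref{ap:main}. \end{proof}

\subsubsection{Insights from the constant}
The first line of \eqref{eq:kappa} is nonnegative. It is the variance of the trades that the discrete manager misses, priced at the curvature $\Gamma$. With one stock and one bond, it is largest when the optimal weight moves against the passive drift, as it does for an unleveraged contrarian strategy.

The second line accounts for the drift of the weights and for cash that waits to be invested. Where no constraint binds, $H^\ia$ is a multiple of $\one$. Since $A(p)\one=0$, the first term for the active portfolio then vanishes. At the leverage cap, the weights can drift outside $\cZ$, and this can help the manager.

The third line is the cost of leaving the portfolio alone after a jump, for half a period on average. It includes the risk of a second jump before the next date.

\subsubsection{An explicit case}
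Take $\nu=0$, $c=\beta=0$ and $\hat p\in\cZ$, and put $g=\mu+\Sigma\hat p$ and $A=A(\hat p)$. Suppose that $g$ is a multiple of $\one$, or that $\cZ=\{\hat p\}$. Then $p\equiv\hat p$ minimizes the drift of $(W-\hat W)^2$, so it is optimal and every state is regular. With $\lambda=2\hat p\cdot\mu+\hat p\cdot\Sigma\hat p$, formula \eqref{eq:kappa} becomes
\[
\kappa=\Big(g\cdot Ag+\tfrac12\tr\big((A\Sigma)^2\big)\Big)(x^\ia-x^\ib)^2\int_0^Tte^{\lambda t}\,dt .
\]
For $\cZ=\{\hat p\}$, this agrees with a direct expansion of the one-period second moment $\sum_{k,l}\hat p_k\hat p_le^{(\mu_k+\mu_l+\Sigma_{kl})h}$. If $g$ is a multiple of $\one$, $A\ne0$ and $x^\ia\ne x^\ib$, then $\kappa>0$. The order in Theorem \ref{th:rate} is therefore sharp.

\subsection{Richardson extrapolation}
\begin{corollary}\label{co:rich} (Extrapolation of the summed objective)
Let the hypotheses of Theorem \ref{th:main} hold. Let $\tilde V_h$ be the optimal value of $\E\,h\sum_{k=0}^{T/h}f(t_k,X^h_{t_k})$ from $(0,x)$, where negative wealth must be held in one designated asset. Then
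\[
\tilde V_h=V(0,x)+\Big(\kappa+\tfrac12f(0,x)+\tfrac12\E f(T,X_T)\Big)h+o(h).
\]
In particular, $2\tilde V_{h/2}-\tilde V_h=V(0,x)+o(h)$.
\end{corollary}
\begin{proof} See Appendix \ref{ap:rich}. \end{proof}

The same extrapolation is valid for trained networks if their training and sampling errors are $o(h)$.

\section{Conclusion}
We have considered the CD objective with a polytope of feasible weights, in a jump-diffusion market satisfying Assumptions \ref{as:market} and \ref{as:set}. Discrete rebalancing changes the optimal cost by $O(h)$. At regular states the change is $\kappa h+o(h)$, so extrapolation separates the effect of the calendar from that of the leverage limit. The proof rests on the fact that one derivative with respect to the initial state yields the Hessian and the volatility of the allocation along the entire optimal path.

We have not obtained a rate for the remainder, or decided whether the expansion holds at states that are not regular. The shortfall objective, nonconvex constraints and ruin by jumps remove the strong convexity that we use, and they would need further ideas.

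\appendix
\section{Technical details of the continuous problem}
We write $\E_s$ for conditional expectation given $\mathcal F_s$, and $\|\cdot\|$ for the norm of $L^2(dt\otimes\PP)$. We omit left limits in integrands. Constants $C$ depend only on the model data, and not on the initial time. Weights and jumps are bounded, and $1+u\cdot\xi$ is bounded away from zero. Hence $\sup|X|$ and $\sup|X^h|$ have moments of all orders, bounded by powers of $1+|x|$, and $\sup1/X^i$ has moments bounded by powers of $1/x^i$. These bounds are uniform in $h$ and in the strategy.

\subsection{Proof of Lemma \ref{le:basic}}\label{ap:basic}
If $d\chi=\zeta\cdot dR$, the drift of $|\chi|^2$ lies between $|\zeta|^2/C-C|\chi|^2$ and $C(|\zeta|^2+|\chi|^2)$. By Gronwall's lemma, for deterministic $\chi_t$,
\begin{equation}\label{eq:equiv}
\E|\chi_s|^2\asymp|\chi_t|^2+\E\int_t^s|\zeta|^2\,dr .
\end{equation}
Wealth is positive and $\cZ$ is convex, so the average of two admissible pairs $(W,\pi^\ia)$ is admissible. By the parallelogram law, the wealth processes of a minimizing sequence are Cauchy in $L^2$. By \eqref{eq:equiv}, the holdings converge on $[t,T']$ for every $T'<T$, and the limit satisfies $\pi^\ia\in W\cZ$. This gives existence and uniqueness.

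Let $X'$ be any solution of \eqref{eq:wealth} with square integrable holdings $\pi'$. Put $\delta=X'-X$ and $v^i=\pi'^i-X'^iu^i$. Then
\begin{equation}\label{eq:lin}
d\delta^i=(\delta^iu^i+v^i)\cdot dR .
\end{equation}
Define the adjoint process by the linear backward equation
\begin{equation}\label{eq:bsde}
\begin{gathered}
dY^i=-\big(\partial_if(s,X)+u^i\cdot H^i\big)ds+Z^i\cdot dB+\int(Y^{i,\xi}-Y^i_-)\,\tilde{\mathcal N}(ds,d\xi),\qquad Y_T=0,\\
H^i=\mu Y^i+\sigma Z^i+\int\xi\,Y^{i,\xi}\,\nu(d\xi).
\end{gathered}
\end{equation}
Appendix \ref{ap:alloc} shows that this $H$ is the process in Theorem \ref{th:structure}. Backward equations with uniformly Lipschitz drivers have unique square integrable solutions. The distance between two solutions with the same terminal value is at most a constant times the $L^2$ norm of the difference of the drivers, evaluated at one of them \citep{BBP}. This distance is the $L^2$ norm of the supremum for $Y$, and the $L^2$ norm for the integrands.

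The function $f(s,\cdot)$ is a quadratic form. It\^o's formula for $Y\cdot\delta$ therefore gives the exact identity
\begin{equation}\label{eq:id}
\E\int_t^Tf(s,X'_s)\,ds-V(t,x)=Y_t\cdot\delta_t+\E\int_t^T\big[H\cdot v+f(s,\delta)\big]ds .
\end{equation}
Apply it to $p+\varepsilon(q-p)1_E$, with $E$ predictable, and let $\varepsilon\downarrow0$. We obtain
\begin{equation}\label{eq:vi}
H^\ia\cdot(q-p)\ge0\quad\text{for all }q\in\cZ,\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
Now start $X'$ from $x+z$. The choice $v=0$ gives an upper bound for $V(t,x+z)$. For the optimal $X'$, we have $H\cdot v\ge0$ by \eqref{eq:vi}. Thus, for the optimal $X'$,
\begin{equation}\label{eq:sand}
0\le\E\int_t^Tf(s,\delta)\,ds\le V(t,x+z)-V(t,x)-Y_t\cdot z\le C(T-t)|z|^2 .
\end{equation}
It follows that $V(t,\cdot)$ is convex, that $DV(t,x)=Y_t$, and that $DV(t,\cdot)$ is $C(T-t)$-Lipschitz. Since $\|\delta^\ib\|\le C|z|$, we also get $\|\delta\|\le C|z|$. This proves the lemma. \qed

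We record some further facts. If $z^\ib=0$, the second term of \eqref{eq:sand} is at least $(T-t)|z|^2/C$, by \eqref{eq:equiv}. Taking $v=0$ in \eqref{eq:id} gives $|DV(t,x)|\le C(T-t)(1+|x|)$. Optimal strategies are unique and depend continuously on $x$, and $R$ has independent increments. So the restriction of $p$ to $[s,T]$ is the optimal strategy from $(s,X_s)$. Consequently $Y_s=DV(s,X_s)$, and $V(s,X_s)+\int_t^sf$ is a martingale.

\begin{lemma}\label{le:time} (Regularity in time)
The derivative $\partial_tV$ is continuous on $[0,T)\times\cO$, and $|\partial_tV(t,x)+f(T,x)|\le C(T-t)(1+|x|^2)$. For $s<t$,
\[
|DV(t,x)-DV(s,x)|\le C(1+|x|^2)\sqrt{(t-s)(T-s)} .
\]
The left side is also $o(\sqrt{t-s})$, locally uniformly in $[0,T)\times\cO$.
\end{lemma}
\begin{proof}
Shift time and write $V(t,x)=\min_{p'}I(t,x,p')$, where $I=\int_0^{T-t}\E f(t+s,X'_s)\,ds$. Then
\[
\partial_tI=-\E f(T,X'_{T-t})+\int_0^{T-t}\E\,\partial_tf(t+s,X'_s)\,ds .
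\]
The functions $s\mapsto\E f(T,X'_s)$ and $t\mapsto\partial_tI$ are $C(1+|x|^2)$-Lipschitz, uniformly in $p'$. If $(t_n,x_n)\to(t,x)$, the corresponding optimal strategies form a minimizing sequence for $(t,x)$, so their wealth processes converge in $L^2$. By the uniform Lipschitz bounds, $\partial_tI$ evaluated at the optimum is then continuous in $(t,x)$. An increment of $V$ in time lies between the increments of $I$ at the two optimal strategies. This proves the claims about $\partial_tV$.

Let $\ell=t-s$ and $F=V(t,\cdot)-V(s,\cdot)+\ell f(T,\cdot)$. Then $|F|\le C\ell(T-s)(1+|x|^2)$, and for a coordinate vector $e_i$ and $\rho>0$,
\[
|\partial_iF(x)|\le|F(x+\rho e_i)-F(x)|/\rho+C(T-s)\rho .
\]
The choice $\rho=\sqrt\ell$ gives the bound. For the last claim, take $\rho=\varepsilon\sqrt\ell$. The numerator is $o(\ell)$ by continuity of $\partial_tV$, and $\varepsilon$ is arbitrary.
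\end{proof}

\subsection{Proof of Proposition \ref{pr:regular}}\label{ap:regular}
Part (i) is Rademacher's theorem, which holds for Lipschitz maps from an open subset of $\R^2$ to a Hilbert space \citep{BL}.

For (ii), fix $z$. Let $r\delta^r$ and $r\eta^r$ be the processes $\delta$ and $v^\ia$ of the optimal strategy from $x+rz$, where $r\downarrow0$.

\emph{Step 1: compactness.} Along a subsequence, $\delta^r$ converges weakly in $L^2$ to some $\delta$, and $\eta^r$ converges weakly in $L^2((T-t)dt\otimes\PP)$ to some $\eta$. The limit $\eta_t$ lies in the tangent cone of $\cZ$ at $p_t$. By \eqref{eq:id} and \eqref{eq:sand}, $\E\int H^\ia\cdot\eta^r\le Cr$. Hence $H^\ia\cdot\eta=0$ a.e.

Let $\eta^{(m)}=\eta\,1\{p+\eta/(mW)\in\cZ\}$. Since $\cZ$ is a polytope, $\eta^{(m)}\to\eta$. For $r\le1/m$, the strategy $p+r\eta^{(m)}/W$ is admissible. Started from $x+rz$, it has $H\cdot v=0$ and $v^\ia/r\to\eta^{(m)}$ in $L^2$. Compare it with the optimum in \eqref{eq:id}, and let $r\to0$ and then $m\to\infty$. This gives
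\[
\limsup_r\E\int f(t,\delta^r)\,dt\le\E\int f(t,\delta)\,dt .
\]
The benchmark component of $\delta^r$ does not depend on $r$, so the weak convergence is strong. Thus every sequence $r\downarrow0$ has a strongly convergent subsequence. By \eqref{eq:equiv},
\begin{equation}\label{eq:short}
\lim_{s\downarrow0}\limsup_{r\downarrow0}\E|\delta^r_s-z|^2=0 .
\end{equation}

\emph{Step 2: restarting at a regular state.} Let $E$ be the set of $(s,y)$ such that $y$ is not regular at time $s$. It is Borel, because the solution map is jointly continuous, and it is null by (i). For a continuous It\^o process with diffusion matrix $a_s$, the space-time occupation measure restricted to $\{\det a_s>0\}$ is absolutely continuous \citep[Section 2.2]{K80}. We apply this to $X$ between consecutive jumps. Here $\det a_s>0$ exactly when $p_s\ne\hat p$. By \eqref{eq:nocopy}, there is a sequence $s\downarrow0$ along which $\PP((s,X_s)\in E)\to0$.

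On $\{(s,X_s)\notin E\}$, let $\Phi^s$ be the derivative of the solution map at $(s,X_s)$. Set $\Phi^s=0$ on the complement and before time $s$. Optimality on $[s,T]$ and the Lipschitz bound give
\[
\limsup_{r\downarrow0}\|\delta^r-\Phi^sz\|^2\le C\Big(\limsup_{r\downarrow0}\E|\delta^r_s-z|^2+|z|^2\big[s+\PP((s,X_s)\in E)\big]\Big).
\]
By \eqref{eq:short}, the right side tends to zero along the sequence. So $\delta^r$ converges, and its limit is linear in $z$. For a Lipschitz map on a finite-dimensional space, this is Fr\'echet differentiability. \qed

\subsection{Proof of Theorem \ref{th:structure}(i)}\label{ap:hess}
\emph{Step 1: derivatives in the initial state.} Primes refer to the optimum from $x+rz$. By regularity and \eqref{eq:equiv}, on each $[0,T']$ with $T'<T$, we have $v/r\to\eta=(\eta^\ia,0)$ in $L^2$, and $\delta/r\to\dot X$ uniformly in probability. The pair $(\dot X,\eta)$ solves \eqref{eq:lin}.

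Applying \eqref{eq:vi} to both $p$ and $p'$ gives $|(p'-p)\cdot H'^\ia|\le|p'-p|\,|H'^\ia-H^\ia|$. Hence $(Y'-Y)/r$ solves \eqref{eq:bsde} with $X$ replaced by $\delta/r$, and with $p$ replaced by a predictable process within $|p'-p|$ of $p$. Since $p'-p$ is bounded and tends to zero in measure, stability gives $(Y'-Y,H'-H)/r\to(\dot Y,\dot H)$. The limit solves \eqref{eq:bsde} with $X$ replaced by $\dot X$. All these limits are linear in $z$. Write $\dot X=\Phi z$ and $\dot Y=\Psi z$. The matrix $\Phi$ is upper triangular, and $\Phi^{\ib\ib}>0$.

\emph{Step 2: orthogonality.} Let $\cT_t$ be the linear space parallel to the smallest face of $\cZ$ that contains $p_t$. Let $F_t=\{q\in\cZ:H^\ia_t\cdot(q-p_t)=0\}$. By \eqref{eq:vi}, $F_t$ is a face containing $p_t$, so $H^\ia_t\perp\cT_t$. We claim that, almost everywhere and for all $z$,
\begin{equation}\label{eq:orth}
\eta^\ia_t\in\cT_t,\qquad \dot H^\ia_t\perp F_t-p_t,\qquad\text{and hence}\quad\dot H^\ia_t\perp\cT_t .
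\end{equation}
Both $\eta^\ia$ and $-\eta^\ia$ lie in the tangent cone, which gives the first statement. Next let $q$ be a vertex. On $\{q\in F_t\}$, the quantity $H'^\ia\cdot(q-p')$ is nonnegative and vanishes at $r=0$. Its derivative in measure is $\dot H^\ia\cdot(q-p)-H^\ia\cdot\eta^\ia/W=\dot H^\ia\cdot(q-p)$. This is nonnegative for both $z$ and $-z$, so it is zero.

\emph{Step 3: the Hessian.} Let $\tau_m=\inf\{t:|\Phi^{\ia\ia}_t|\le1/m\}\wedge(T-1/m)$. The process $\Phi^{\ia\ia}$ is a stochastic integral against $R$. By the last condition of Assumption \ref{as:market}, it cannot jump from a nonzero value to zero. So on $[0,\tau_m]$ we can define $P=\Psi\Phi^{-1}$, and matrices $K$ and $M$ by
\[
\eta=K\dot X_-,\qquad\dot H=M\dot X_- .
\]
For a stopping time $\vartheta\le\tau_m$, the identity $Y'_\vartheta=DV(\vartheta,X'_\vartheta)$ and the Lipschitz bound give
\[
r^{-1}\big[DV(\vartheta,X_\vartheta+r\Phi_\vartheta z)-DV(\vartheta,X_\vartheta)\big]\to\Psi_\vartheta z\quad\text{in probability.}
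\]
The left side is Lipschitz in $z$, uniformly in $r$, and $\Phi_\vartheta$ is invertible. This proves \eqref{eq:hess}. A locally uniform limit of gradients is a gradient, so $P$ is symmetric. Appendix \ref{ap:basic} gives $0\preceq P\preceq C(T-t)I$ and $P^{\ia\ia}\ge(T-t)/C$.

Apply these facts at the jump times and use the compensation formula. The bounds then hold for $P^\xi$, and \eqref{eq:hess} holds at $(t,X^\xi_t,P^\xi_t)$ in the measure $dt\otimes\PP\otimes\nu$. By It\^o's formula, $P$ has the stated form.

\emph{Step 4: completing the square.} Let $(\delta,v)$ solve \eqref{eq:lin}, and put $\zeta^i=\delta^iu^i+v^i$. Write $\langle\zeta,\zeta'\rangle_\Gamma=\zeta\cdot\Gamma\zeta'$ and $|\zeta|^2_\Gamma=\langle\zeta,\zeta\rangle_\Gamma$. The drift of $\frac12\delta\cdot P\delta+\int f(t,\delta)\,dt$ is the quadratic form
\[
G(\delta,v)=\tfrac12\delta\cdot\Theta\delta+f(t,\delta)+\zeta\cdot L\delta+\tfrac12|\zeta|_\Gamma^2,\qquad
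(L\delta)^j=\sum_i\delta^i\Big(P^{ij}\mu+\sigma\Lambda^{ij}+\int P^{\xi,ij}\xi\,\nu(d\xi)\Big).
\]
Take $(\delta,v)=(\dot X,\eta)$. Substituting $\dot Y=P\dot X$ in the definition of $\dot H$ gives $\dot H=L\delta+\Gamma\zeta=\nabla_vG$. On the other hand, computing the drift of $\frac12\dot X\cdot\dot Y$ from \eqref{eq:bsde} gives $G=\frac12\eta\cdot\dot H$, which is zero by \eqref{eq:orth}. Since $\Phi$ is invertible, $G(\delta,K\delta)=0$ and $\nabla_vG(\delta,K\delta)=M\delta$ for every $\delta\in\R^2$. Also $K^\top M=0$, by \eqref{eq:orth}. Taylor's formula in $v$ now gives
\begin{equation}\label{eq:square}
G(\delta,v)=v\cdot M\delta+\tfrac12|v-K\delta|_\Gamma^2 .
\end{equation}
We have $0\preceq\Gamma\preceq C(T-t)I$ and $\Gamma^{\ia\ia}\succeq(T-t)I/C$. Inserting $M\delta=L\delta+\Gamma\zeta$ in $K\delta\cdot M\delta=0$ gives
\begin{equation}\label{eq:KM}
(T-t)|K|+|M|\le C(T-t+|\Lambda|).
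\end{equation}

\emph{Step 5: energy bounds and invertibility.} By \eqref{eq:square}, $G(\delta,0)\ge0$, so $\Theta\succeq-C(1+|\Lambda|)I$. Since $P\succeq0$, the drift of $|P|^2$ is at least $|\Lambda|^2-C(T-t)(1+|\Lambda|)$. Moreover $|\Theta|\le\tr\Theta+C(1+|\Lambda|)$. It\^o's formula for $|P|^2$ and $\tr P$, with localization, therefore gives
\begin{equation}\label{eq:energy}
\E_s\int_s^T1_{\{t\le\tau_m\}}|\Lambda|^2\,dt\le C(T-s)^2,\qquad\E_s\int_s^T1_{\{t\le\tau_m\}}|\Theta|\,dt\le C(T-s),
\end{equation}
uniformly in $m$.

The process $\Phi^{\ia\ia}$ is the stochastic exponential of $\int(p+K^\ia e_\ia)\cdot dR$. On $\{\lim\tau_m<T\}$, the integrand is square integrable up to $\lim\tau_m$, by \eqref{eq:KM} and \eqref{eq:energy}. There are finitely many jump factors and none is zero. So $\Phi^{\ia\ia}_{\tau_m}$ stays away from zero on this event, which contradicts the definition of $\tau_m$. Hence $\tau_m\to T$ almost surely, and all the above holds on $[0,T)$. \qed

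\subsection{Proof of Theorem \ref{th:structure}(ii)}\label{ap:alloc}
Write $\Delta\chi=\chi_t-\chi_{[t]}$. We use three elementary facts. Each follows by approximating the process $\alpha$ by continuous adapted processes.
\begin{enumerate}[label=(E\arabic*)]
\item Let $\chi$ be an It\^o process with finitely many jumps and diffusion coefficient $\alpha$. For deterministic $s=s(t)\in[[t],t]$, we have $\chi_t-\chi_s=\alpha_t(B_t-B_s)+o_P(\sqrt h)$.
\item For progressive $\alpha$, the pair $(\alpha_t,\Delta B/\sqrt h)$ converges in law to $(\alpha_t,\sqrt U\,\mathcal G)$. Here $U$ is uniform on $(0,1)$, $\mathcal G$ is standard normal, and the three variables are independent. In particular, Brownian derivatives are unique.
\item Suppose that $|s(t)-t|\le2h$, and that the image of Lebesgue measure under $s(\cdot)$ has a density bounded uniformly in $h$. Then $\alpha_{s(t)}\to\alpha_t$ in measure for progressive $\alpha$.
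\end{enumerate}

By Lemma \ref{le:time} and \eqref{eq:hess}, $\Delta Y=P_t\Delta X+o_P(\sqrt h)$. By (E1) and (E2), $\sigma Z^i=\sum_jP^{ij}\Sigma\pi^j$. Also $Y^\xi=DV(t,X^\xi)$. Thus the process $H$ of \eqref{eq:bsde} satisfies $H_t=\cH_t(p_t)$ almost everywhere, where
\[
\cH_t(q)=\nabla\cL_t(W_tq,\hat W_t\hat p).
\]
The map $\cH_t$ is $CW_t(T-t)$-Lipschitz. Its component $\cH^\ia_t$ is strongly monotone with modulus $W_t(T-t)/C$. So for every $t<T$, there is exactly one $p_t\in\cZ$ with $\cH^\ia_t(p_t)\cdot(q-p_t)\ge0$ on $\cZ$. By \eqref{eq:vi}, this is a version of the optimal strategy. Adding the inequalities at two times $s<t$ gives
\begin{equation}\label{eq:stab}
W_s(T-s)|p_t-p_s|+|H_t-H_s|\le C\sup_{q\in\cZ}|\cH_t(q)-\cH_s(q)| .
\end{equation}
Since $\cH_t$ is a continuous function of $(t,X_t,P_t)$, both $p$ and $H$ are c\`adl\`ag and continuous between jumps.

Fix $\varepsilon\in(0,1)$ and let $s=[t]+\varepsilon(t-[t])$. By \eqref{eq:stab}, $p_t-p_s=O_P(\sqrt h)$. Expand each term of $\cH_s(p_s)$ around its value at time $t$. We use (E1) for $X$, $Y$ and $P$, Lemma \ref{le:time}, and \eqref{eq:hess} at the states $X^\xi_t$. The Lipschitz bound on $DV$ allows us to integrate the expansion over $\xi$. The result is
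\[
H^i_t-H^i_s=\Xi^i_t(B_t-B_s)+W_t\Gamma^{i\ia}_t(p_t-p_s)+o_P(\sqrt h),
\]
for a process $\Xi$ that does not depend on $h$ or $\varepsilon$.

By (E3), outside a set of vanishing measure, $p_s$ and $p_t$ have the same smallest face. There $p_t-p_s\in\cT_t$ and $H^\ia_t-H^\ia_s\perp\cT_t$. Since $\Gamma^{\ia\ia}$ is positive definite, there is a unique matrix $\sD p$ such that, with $\sD H^i=\Xi^i+W\Gamma^{i\ia}\sD p$,
\begin{equation}\label{eq:Dorth}
\operatorname{range}\sD p\subset\cT,\qquad\operatorname{range}\sD H^\ia\perp\cT .
\end{equation}
It follows that $p_t-p_s=\sD p_t(B_t-B_s)+o_P(\sqrt h)$, and likewise for $H$. By \eqref{eq:stab} and (E1), the increments from $[t]$ to $s$ are at most $\alpha_t|B_s-B_{[t]}|+o_P(\sqrt h)$, with a finite process $\alpha$ independent of $\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. \qed

\section{Technical details of the discrete problem}
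For a discrete strategy, define $\delta=X^h-X$ and $v$ as in \eqref{eq:lin}. A direct computation gives
\begin{equation}\label{eq:v}
v^\ia=W^h(p^h-p)+b^\ia,\qquad v^\ib=b^\ib,\qquad b^i_t=X^{h,i}_{[t]}A(u^{h,i})\varrho_t-c(t-[t])u^{h,i}.
\end{equation}

By Assumption \ref{as:set} and compactness, there is $\varepsilon_0>0$ with the following property for small $h$. If $([t],t]$ contains at most two jumps and $|\Delta B|\le\varepsilon_0$, then $u\cdot(\one+\varrho_t)\ge\varepsilon_0$ for all $u\in\cZ\cup\{\hat p\}$. Let $\cB$ be the event that one of these two conditions fails at some time. For larger $h$, let $\cB=\Omega$. Then $\PP(\cB)\le Ch^2$, and wealth is positive outside $\cB$. By H\"older's inequality, a quantity with a bounded fourth moment contributes $O(h^{3/2})$ on $\cB$.

\subsection{Proof of Theorem \ref{th:rate}}\label{ap:rate}
For fixed discrete weights, the costs and wealth processes are continuous in $x$. So are $V$ and $V_h$. By Proposition \ref{pr:regular}(i), we may assume that $x$ is regular at time $t_k$. Write $s=[t]$ and $\tau=T-s$.

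\emph{Step 1: time regularity of the allocation.} Let
\[
Q_t=\int_{t_k}^t\Big(1+|\Theta_r|+\frac{|\Lambda_r|^2}{T-r}\Big)dr .
\]
Summing \eqref{eq:energy} over dyadic intervals that shrink to $T$ gives $\E_s[Q_T-Q_s]\le C(T-s)$. It\^o's formula for $|P_t-P_s|^2$ gives $\E_s|\Delta P|^2\le C\tau\,\E_s[Q_{s+h}-Q_s]$. Now use \eqref{eq:stab}, Lemma \ref{le:time} and the splitting $\Delta(X^jP)=X^j_s\Delta P+\Delta X^jP_t$. We obtain
\[
\E_s\big[\tau|\Delta p|^2+\tau^{-1}|\Delta H|^2\big]\le C(1+|X_s|+1/W_s)^6\,\E_s[Q_{s+h}-Q_s].
\]
Let $\Pi_t$ be the running supremum of any fixed power of $1+|X|+1/W+|X^h|$. For an increasing adapted weight, summation by parts bounds the expected weighted sum of the increments of $Q$ by $C(T-t_k)$ times the expected final weight. Hence, for $m_0$ large enough,
\begin{equation}\label{eq:reg}
\E\int_{t_k}^T\Pi_s\big(\tau|\Delta p|^2+\tau^{-1}|\Delta H|^2\big)dt\le C\omega(x)(T-t_k)h .
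\end{equation}
In the rest of this proof, a term is \emph{small} if it is bounded by the right side of \eqref{eq:reg}.

\emph{Step 2: lower bound.} For any discrete strategy, $|\E_sb_t|+\E_s|b_t|^2+\E_s|\Delta X^h|^2\le C\Pi_sh$. Write $H_t\cdot b_t=H_s\cdot b_t+\Delta H\cdot b_t$, and use $|\Delta H\cdot b|\le\tau^{-1}|\Delta H|^2+\tau|b|^2$. Then $\E\int H\cdot b$ is small. Outside $\cB$, we have $W^h(p^h-p)\cdot H^\ia\ge0$. So \eqref{eq:id} gives
\begin{equation}\label{eq:lower}
J_h(p^h)-V(t_k,x)\ge\E\int_{t_k}^Tf(t,\delta)\,dt-C\omega(x)(T-t_k)h .
\end{equation}

\emph{Step 3: upper bound.} Take $p^h=p_{[t]}$. The inequalities \eqref{eq:vi} at times $t$ and $s$ give
\begin{equation}\label{eq:gap}
0\le-H^\ia_t\cdot\Delta p\le-\Delta H^\ia\cdot\Delta p .
\end{equation}
Write $W^h_t=W^h_s+\Delta W^h$, and recall that $\Delta p$ is bounded. Then \eqref{eq:reg} shows that $\E\int H\cdot v$ and $\E\int\tau|v|^2$ are small. By \eqref{eq:lin}, $\E\int f(t,\delta)\le C\,\E\int\tau|v|^2$. The upper bound now follows from \eqref{eq:id}.

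Finally, $\|\delta^\ib\|^2\le C\|b\|^2\le C\omega(x)h$. Together with \eqref{eq:lower} and \eqref{eq:equiv}, this proves \eqref{eq:strong}. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
By \eqref{eq:reg}, (E2) and Fatou's lemma,
\[
\E\int_0^T(1+|X|^2)\Big((T-t)|\sD p|^2+\frac{|\sD H|^2}{T-t}\Big)dt<\infty .
\]
Since $|\Gamma|\le C(T-t)$, the first two lines of \eqref{eq:kappa} converge absolutely. Each summand in the third line is at most $C(1+\sup|X|^2)$ in absolute value.

\emph{Step 1: localization.} By the de la Vall\'ee Poussin theorem, there is a function $\gamma$ with $\gamma(y)\ge y$, $\gamma(y)/y\to\infty$ and $\E\int_0^T\gamma(|\Lambda|^2)\,dt<\infty$. Let $\theta_n$ be the minimum of $T-1/n$ and the first time that one of the following reaches $n$:
\[
\int_0^t\big(\gamma(|\Lambda|^2)+|\Theta|\big)dr,\qquad\text{the number of jumps},\qquad|X_t|,\qquad1/W_t,\qquad1/\hat W_t .
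\]
Then $\theta_n\to T$. Let $\kappa_n$ be \eqref{eq:kappa} with $T$ replaced by $\theta_n$, so that $\kappa_n\to\kappa$.

Given a discrete strategy, let $\theta$ be the minimum of $\theta_n$ and the first time that one of three things happens: a period sees its second jump, $|\Delta B|\ge\varepsilon_0$, or $|\delta^i|\ge X^i/2$ for some $i$. Let $\mathcal S$ be the event that $\theta$ is the time of such a second jump. Let $\cJ$ be the predictable set of times $t$ for which $([t],t)$ contains a jump.

We fix a large $n$ and let $h\to0$. Constants may now depend on $n$, and integrals and norms are over $[0,\theta]$. On this interval $X$ and $X^h$ stay in a compact subset of $\cO$, the processes $v$, $b$, $H$ and $\Gamma$ are bounded, and $\cJ$ has length at most $nh$. Put $K^m=K1_{\{|K|\le m\}}$, and similarly for $M$ and $\Lambda$. By \eqref{eq:KM} and the choice of $\gamma$, there are deterministic $\varepsilon_m\to0$ such that
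\begin{equation}\label{eq:trunc}
\int\big(|K-K^m|^2+|M-M^m|^2+|\Lambda-\Lambda^m|^2\big)dt\le\varepsilon_m .
\end{equation}

In Steps 1--5, we consider any family of strategies with $\|v\|^2=O(h)$. For such a family, $\E\sup_{t\le\theta}|\delta_t|^2=O(h)$ and $\PP(\theta<\theta_n)\to0$.

Define the stopped cost $J^\theta=\E[\int_0^\theta f(t,X^h)\,dt+V(\theta,X^h_\theta)]$. Let $\bar\theta$ be the first date at or after $\theta$, and put $y=X^h_{\bar\theta}-X^h_\theta$. Outside $\cB$, we have $X^{h,i}\ge\varepsilon_0X^i_{[\theta]}/2$ on $[\theta,\bar\theta]$. There Theorem \ref{th:rate}, Lemma \ref{le:time} and \eqref{eq:sand} give
\begin{multline*}
\Big|\int_\theta^{\bar\theta}f(t,X^h)\,dt+V_h(\bar\theta,X^h_{\bar\theta})-V(\theta,X^h_\theta)-DV(\bar\theta,X^h_\theta)\cdot y\Big|\\
\le C(T-\theta)\big(\Pi_Th+|y|^2\big)+C\,\Pi_Th\sup_{[\theta,\bar\theta]}|X^h-X^h_\theta| ,
\end{multline*}
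where $C$ and the moments of $\Pi_T$ do not depend on $n$. Given $\mathcal F_\theta$, the mean and second moment of $y$ are at most $Ch(1+|\pi^h_\theta|^2)$. Also $|DV(\bar\theta,X^h_\theta)|\le C(T-\theta)(1+|X^h_\theta|)$. Dynamic programming at the date $\bar\theta$ therefore gives
\begin{equation}\label{eq:splice}
J_h(p^h)\ge J^\theta-a_nh-o(h),\qquad V_h(0,x)\le J^\theta+a_nh+o(h),
\end{equation}
where $a_n=C(\E(T-\theta_n)^2)^{1/2}\to0$.

Put $\cR_t(z)=V(t,X_t+z)-V(t,X_t)-Y_t\cdot z$. The stopped form of \eqref{eq:id} is
\begin{equation}\label{eq:stopped}
J^\theta-V(0,x)=\E\int\big[H\cdot v+f(t,\delta)\big]dt+\E\,\cR_\theta(\delta_\theta).
\end{equation}

\emph{Step 2: fast and slow errors.} Call a family $\chi$ \emph{negligible} if $\|\chi\|=o(\sqrt h)$, and \emph{tame} if $|\chi|^2/h$ is uniformly integrable for $dt\otimes\PP$. Define the fast error
\[
\phi^i_t=X^i_{[t]}A(u^i_{[t]})\varrho_t-X^i_t\,\Delta u^i .
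\]
It is bounded, and $\phi=\Upsilon\Delta B+o_P(\sqrt h)$.

By \eqref{eq:stab}, $|\Delta p|+|\Delta H|\le C(|\Delta X|+|\Delta P|+\sqrt h)$. Outside $\cJ$, the increment $\Delta P$ consists of a Brownian integral and a drift. The Brownian integral is tame, by \eqref{eq:trunc}. The drift is negligible, because
\[
\frac1h\int\Big(\int_{[t]}^t|\Theta|\,dr\Big)^2dt\le n\max_k\int_{t_k\wedge\theta}^{t_{k+1}\wedge\theta}|\Theta|\,dr\to0\quad\text{boundedly.}
\]
So $\Delta p$, $\Delta H$, $\phi$ and $b$ are tame outside $\cJ$. They are bounded on $\cJ$, so their norms are $O(\sqrt h)$.

Define the slow error $\varsigma=\big(W^h_{[t]}(p^h-p_{[t]}),0\big)1_{\{[t]<\theta\}}$. It is $\mathcal F_{[t]}$-measurable. By \eqref{eq:v}, it has norm $O(\sqrt h)$ on $[0,T]$. We claim that
\begin{equation}\label{eq:split}
v-\phi-\varsigma\quad\text{and}\quad b^i-X^i_{[t]}A(u^i_{[t]})\varrho\quad\text{are negligible.}
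\end{equation}
Indeed, both are at most $C\big[(|\delta_{[t]}|+|\varsigma|)|\varrho|+|\delta||\Delta p|+h\big]$. The first product has norm $O(h)$, by conditioning on $\mathcal F_{[t]}$. The second is negligible outside $\cJ$, because $\delta$ is bounded and tends to zero in measure. On $\cJ$ it has norm $O(h)$.

Fast and slow errors are asymptotically orthogonal. Let $\alpha$ be bounded, progressive and independent of $h$. Let $\chi_t$ be $\mathcal F_{[t]}$-measurable, with norm $O(\sqrt h)$ on $[0,T]$. Then
\begin{equation}\label{eq:fastslow}
\E\int\chi\cdot\alpha\psi\,dt=o(h)\qquad\text{for }\psi=\phi\text{ and }\psi=b .
\end{equation}
On $\cJ$, the integral is $O(h^{3/2})$, by conditioning. Outside $\cJ$, the family $1_{\{t\le\theta\}}\alpha\psi/\sqrt h$ is approximated in measure, arbitrarily well, by an $\mathcal F_{[t]}$-measurable matrix times $\Delta B/\sqrt h$. An odd bounded Lipschitz function of the latter has conditional mean zero. Tameness removes the truncation. So the conditional mean of the family tends to zero in $L^2$, and \eqref{eq:fastslow} follows from the Cauchy--Schwarz inequality.

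\emph{Step 3: the ideal response.} Let $\bar\delta$ solve \eqref{eq:lin} with $\bar\delta_0=0$ and input $\bar v=K\bar\delta+\phi$. The integral $\int|K|^2dt$ is bounded. It\^o's formula for $|\bar\delta|^2\exp(-C\int(1+|K|^2))$ and Doob's inequality give
\[
\E\sup|\bar\delta|^2+\|\bar v\|^2\le C\|\phi\|^2=O(h).
\]

Moreover, $\sup|\bar\delta|^2/h$ is uniformly integrable if we omit the value at $\theta$ on $\mathcal S$. To see this, note that, apart from that value, $1_\cJ\phi$ is integrated only against $\mu\,dt+\sigma\,dB$, over a time at most $nh$. Replace $K$ by $K^m$ and truncate $1_{\cJ^c}\phi/\sqrt h$. The solution, divided by $\sqrt h$, then has a bounded fourth moment. By \eqref{eq:trunc}, tameness and the $L^2$ estimate just used, the replacement changes $\bar\delta/\sqrt h$ arbitrarily little in the $L^2$ norm of the supremum.

In particular, $\bar\delta$, $K\bar\delta$ and $M\bar\delta$ are tame. By \eqref{eq:trunc} and \eqref{eq:split}, the following are negligible on $\cJ$: the processes $\delta$ and $\bar\delta$, their products with $K$ and $M$, and $v-\phi$.

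\emph{Step 4: expansion around the ideal response.} Put $e=\delta-\bar\delta$ and $w=v-\bar v$. The pair $(e,w)$ solves \eqref{eq:lin}, so $\E\sup|e|^2\le C\|w\|^2$. By \eqref{eq:square} and $K^\top M=0$,
\[
G(\delta,v)-G(e,w)=v\cdot M\bar\delta+\tfrac12|\phi|_\Gamma^2+\phi\cdot Me+\langle v-\phi-K\delta,\phi\rangle_\Gamma .
\]
The last two terms have expected integral $o(h)$, and so does $b\cdot M\bar\delta$. To see this, truncate $K$ and $M$ by \eqref{eq:trunc}. Replace $\delta$ and $\bar\delta$ by their values at $[t]$, with an error of norm $O(h)$. Then apply \eqref{eq:split} and \eqref{eq:fastslow}.

Now apply It\^o's formula to $\frac12\delta\cdot P\delta-\frac12e\cdot Pe$. The local martingale is a martingale, since $P$ and $\int|\Lambda|^2dt$ are bounded. Then \eqref{eq:stopped} becomes
\begin{equation}\label{eq:master}
J^\theta-V(0,x)=I_h+\E\int_{\cJ^c}H\cdot b+\E\int_\cJ H\cdot\phi+\frac12\E\int|\phi|_\Gamma^2+\E\int f(t,e)+\E\,\mathcal E+o(h),
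\end{equation}
where
\[
I_h=\E\int_{\cJ^c}W^h(p^h-p)\cdot(H^\ia+M^\ia\bar\delta)\,dt,\qquad
\mathcal E=\cR_\theta(\delta_\theta)-\tfrac12\delta_\theta\cdot P_\theta\delta_\theta+\tfrac12e_\theta\cdot P_\theta e_\theta .
\]

\emph{Step 5: identification of the terms.} First consider $\mathcal E$ outside $\mathcal S$. At time $\theta$,
\[
\mathcal E=\cR(\delta)-\tfrac12\bar\delta\cdot P\bar\delta-e\cdot P\bar\delta .
\]
On the event $\{\theta=\theta_n,\ |\bar\delta_\theta|\le h^{1/4}\}\setminus\mathcal S$, estimate \eqref{eq:hess} and uniform integrability apply. They give $\cR(\bar\delta)-\frac12\bar\delta\cdot P\bar\delta=o(h)$ in $L^1$, and $\nabla\cR(\bar\delta)-P\bar\delta=o(\sqrt h)$ in $L^2$. By \eqref{eq:sand},
\[
0\le\cR(\delta)-\cR(\bar\delta)-\nabla\cR(\bar\delta)\cdot e\le C|e|^2 .
\]
The rest of $\mathcal S^c$ has vanishing probability. There $\bar\delta_\theta=o(\sqrt h)$ in $L^2$, and $0\le\cR(\delta)\le C|e|^2+C|\bar\delta|^2$. Hence
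\begin{equation}\label{eq:rem}
-o(h)\le\E\int f(t,e)\,dt+\E[\mathcal E1_{\mathcal S^c}]\le C\|w\|^2+o(h).
\end{equation}

Next consider $\cJ$ and $\mathcal S$. By the compensation formula and the end of Step 3,
\[
\E[\mathcal E1_{\mathcal S}]=\E\int_\cJ\!\int\Big[\cR^\xi_t(\delta^\xi_t)-\tfrac12(\phi\xi)\cdot P^\xi(\phi\xi)\Big]\nu(d\xi)\,dt+o(h),
\]
and $\delta^\xi-\phi\xi$ is negligible on $\cJ$. The quadratic term cancels the jump part of $\frac12|\phi|_\Gamma^2$ on $\cJ$. What remains of these terms in \eqref{eq:master} is
\[
\E\int_\cJ\Big[H\cdot\phi+\frac12\sum_{i,j}P^{ij}\phi^i\cdot\Sigma\phi^j+\int\cR^\xi_t(\delta^\xi_t)\,\nu(d\xi)\Big]dt .
\]
Between a jump time $\vartheta<\theta_n$ and the next date, $\phi$ tends to $\pi_{\vartheta-}\circ(\one+\xi_\vartheta)-\pi_\vartheta$. By right continuity and \eqref{eq:L}, the time average of the bracket tends boundedly, in probability, to the summand in the third line of \eqref{eq:kappa}. Each jump time has a density. So the time to the next date, divided by $h$, converges weakly in $L^2(\PP)$ to $1/2$. These terms therefore give $h$ times the third line of $\kappa_n$, up to $o(h)$.

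Finally consider $\cJ^c$. By (E2), tameness and \eqref{eq:split},
\[
\frac1{2h}\E\int_{\cJ^c}|\phi|_\Gamma^2\to\frac14\E\int_0^{\theta_n}\tr(\Upsilon^\top\Gamma\Upsilon),\qquad
\frac1h\E\int_{\cJ^c}\Delta H\cdot b\to\frac12\E\int_0^{\theta_n}\sum_iX^i\tr\big((\sD H^i)^\top A(u^i)\sigma\big).
\]
In $\E\int_{\cJ^c}H_{[t]}\cdot b$ we may integrate up to $\bar\theta$. The error is $o(h)$, because $\E\sup_{\cJ^c}|\varrho|\to0$. We have $\E_{[t]}[1_{\cJ^c}\varrho_t]=\mu(t-[t])+O(h^2)$, so
\[
\frac1h\E\int_{\cJ^c}H_{[t]}\cdot b\to\frac12\E\int_0^{\theta_n}\sum_iH^i\cdot\big(X^iA(u^i)\mu-cu^i\big).
\]
Collecting these limits and \eqref{eq:rem}, we obtain
\begin{equation}\label{eq:final}
-o(h)\le J^\theta-V(0,x)-\kappa_nh-I_h\le C\|w\|^2+o(h).
\end{equation}
Here $C$ depends on $n$ but not on the family of strategies.

\emph{Step 6: lower bound.} Take strategies with cost at most $V_h(0,x)+h^2$. By \eqref{eq:strong}, $\|v\|^2=O(h)$. Let $q$ be a vertex of $\cZ$. If $q\in F_t$, then $(q-p_t)\cdot(H^\ia+M^\ia\bar\delta)=0$ by \eqref{eq:orth}. Otherwise $(q-p_t)\cdot H^\ia>0$.

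There are finitely many vertices, and $p^h$ is a convex combination of them. So the integrand of $I_h$ is nonnegative whenever $|M\bar\delta|$ is below a positive threshold that depends on $(t,\omega)$ but not on $h$. The remaining set $E_h$ has vanishing measure, and $M\bar\delta$ is tame. Hence
\[
I_h\ge-C\|p^h-p\|\,\|1_{E_h}M\bar\delta\|=-o(h).
\]
By \eqref{eq:splice} and \eqref{eq:final}, $\liminf_h(V_h-V)(0,x)/h\ge\kappa_n-a_n$.

\emph{Step 7: upper bound.} Let $U$ be uniform on $(0,1)$ and independent of the market. For $t>h$, put $s=[t]-Uh$. Fix $m$, and at each date before $\theta$ choose
\[
p^h=p_{[t]}+z^h,\qquad z^h=K^{m,\ia}_s\,\bar\delta_{[t]}/W^h_{[t]} .
\]
Set $z^h=0$ in the first period, and whenever this choice would be infeasible. For each value of $U$ the strategy is admissible, so we may include the average over $U$ in all expectations. By \eqref{eq:v}, $\|v\|^2=O(h)$.

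By (E3), averaged over $U$, we have $K^m_s\to K^m_t$ in measure, and $\cT_s=\cT_t$ outside a set of vanishing measure. Where $\cT_s=\cT_t$, the proposed correction lies in $\cT_t$, so it does not affect the constraints that are active at $p_t$. The other constraints have slack at $p_t$, while $p_{[t]}-p_t$ and the correction tend to zero in measure. So the correction is feasible outside a set of vanishing measure. By tameness, $\varsigma-K^m\bar\delta$ is negligible. By \eqref{eq:trunc} and \eqref{eq:split},
\[
\|w\|^2\le C\varepsilon_mh+o(h).
\]

It remains to show that $I_h=o(h)$. Write $p^h-p=z^h-\Delta p$. By \eqref{eq:orth}, \eqref{eq:Dorth} and \eqref{eq:gap}, the terms $\Delta p\cdot H^\ia$ and $\Delta p\cdot M^\ia\bar\delta$ are $o_P(h)$. Outside $\cJ$ they are bounded by products of tame families, so their expected integrals are $o(h)$. Since $z^h\in\cT_s\perp H^\ia_s$, the remaining term equals
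\[
z^h\cdot\big(H^\ia_t-H^\ia_s+M^\ia\bar\delta\big).
\]
It vanishes where $\cT_s=\cT_t$. Elsewhere $z^h$ is negligible, by tameness, and the second factor has norm $O(\sqrt h)$, by \eqref{eq:stab}. Thus $I_h=o(h)$.

By \eqref{eq:splice} and \eqref{eq:final}, $\limsup_h(V_h-V)(0,x)/h\le\kappa_n+a_n+C\varepsilon_m$. Let $m\to\infty$ and then $n\to\infty$. Together with Step 6, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{co:rich}}\label{ap:rich}
Insolvency occurs only on $\cB$, so the liquidation rule changes the value by $O(h^{3/2})$. For any discrete strategy, the function $t\mapsto\E f(t,X^h_t)$ is continuous. Within each period its first two derivatives are bounded, uniformly in $h$ and in the strategy. The trapezoidal rule gives
\[
\E\,h\sum_{k=0}^{T/h}f(t_k,X^h_{t_k})=J_h(p^h)+\frac h2\big(f(0,x)+\E f(T,X^h_T)\big)+O(h^2).
\]
A strategy within $h^2$ of the optimum for either objective is therefore $O(h)$-optimal for $J_h$. For such strategies, \eqref{eq:strong} gives $X^h\to X$ in $L^2$. The uniform Lipschitz bound in time then gives $\E f(T,X^h_T)\to\E f(T,X_T)$. The claim follows from Theorem \ref{th:main}. \qed

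\begin{thebibliography}{99}
\bibitem[Barles et~al.(1997)]{BBP} Barles, G., R. Buckdahn, and E. Pardoux (1997). Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics and Stochastics Reports 60}, 57--83.
\bibitem[Benyamini and Lindenstrauss(2000)]{BL} Benyamini, Y. and J. Lindenstrauss (2000). \emph{Geometric Nonlinear Functional Analysis, Volume 1}. American Mathematical Society.
\bibitem[Bertsimas et~al.(2000)]{BKL} Bertsimas, D., L. Kogan, and A. W. Lo (2000). When is time continuous? \emph{Journal of Financial Economics 55}, 173--204.
\bibitem[Blessing et~al.(2023)]{BJKL} Blessing, J., L. Jiang, M. Kupper, and G. Liang (2023). Convergence rates for Chernoff-type approximations of convex monotone semigroups. arXiv:2310.09830.
\bibitem[Bokanowski et~al.(2026)]{BCSW} Bokanowski, O., J.-F. Chassagneux, M. Scaratti, and X. Warin (2026). Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254.
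\bibitem[Brod\'en and Tankov(2011)]{BT} Brod\'en, M. and P. Tankov (2011). Tracking errors from discrete hedging in exponential L\'evy models. \emph{International Journal of Theoretical and Applied Finance 14}. arXiv:1003.0709.
\bibitem[Ekren et~al.(2018)]{ELM} Ekren, I., R. Liu, and J. Muhle-Karbe (2018). Optimal rebalancing frequencies for multidimensional portfolios. \emph{Mathematics and Financial Economics 12}. arXiv:1510.05097.
\bibitem[Haraux(1977)]{Har} Haraux, A. (1977). How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. \emph{Journal of the Mathematical Society of Japan 29}, 615--631.
\bibitem[Jakobsen et~al.(2019)]{JPR} Jakobsen, E. R., A. Picarelli, and C. Reisinger (2019). Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electronic Communications in Probability 24}. arXiv:1901.01193.
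\bibitem[Krylov(1980)]{K80} Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.
\bibitem[Krylov(1999)]{K99} Krylov, N. V. (1999). Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electronic Journal of Probability 4}(2), 1--19.
\bibitem[Ma and Zhang(2002)]{MZ} Ma, J. and J. Zhang (2002). Path regularity for solutions of backward stochastic differential equations. \emph{Probability Theory and Related Fields 122}, 163--190.
\bibitem[Miao and Bai(2026)]{MB} Miao, L. and L. Bai (2026). Stochastic linear--quadratic control with interval constraints. arXiv:2612.12381.
\bibitem[Mignot(1976)]{Mig} Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. \emph{Journal of Functional Analysis 22}, 130--185.
\bibitem[Ni et~al.(2023)]{NLF} Ni, C., Y. Li, and P. Forsyth (2023). Neural network approach to portfolio optimization with leverage constraints: a case study on high inflation investment. arXiv:2304.05297.
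\bibitem[Rogers(2001)]{Rog} Rogers, L. C. G. (2001). The relaxed investor and parameter uncertainty. \emph{Finance and Stochastics 5}, 131--154.
\bibitem[Tang(2003)]{Tang} Tang, S. (2003). General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations. \emph{SIAM Journal on Control and Optimization 42}, 53--75.
\end{thebibliography}
\end{document}
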